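# Sharp Stability Rates for Gibbs Posteriors in Inverse Problems with Model Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far a Gibbs posterior can move when its data are perturbed. Baek, Aquino and Mukherjee bound the Kullback–Leibler divergence between two such posteriors by the squared size of the perturbation, times a constant that is exponential in the sample size $n$. We show that the optimal worst-case constant is of order $n^3$ when the Lipschitz constant of the loss is exponentially integrable under the prior. Our main results concern data drawn from an arbitrary distribution with finite Fisher information. With high probability, and simultaneously for all perturbations, the constant is of order $\sqrt n$ for the squared loss and other smooth losses. It is of order $(n\log n)^{2/3}$ for the $\ell^1$ loss and all other coordinatewise convex Lipschitz losses. The forward map need not be continuous or injective, and the posterior may have any number of modes. A single misspecified inverse problem shows that both exponents, $1/2$ and $2/3$, are optimal.

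## 1 Introduction

A probabilistic solution to an inverse problem is useful only if small errors in the measurements change it little. For Bayes posteriors, guarantees of this kind go back to Stuart (2010). When no likelihood can be trusted, one may replace it by a loss function and a regularization parameter $W$, which gives the *Gibbs posterior* (Bissiri et al., 2016).

Theorem 1 of Baek et al. (2022) is a stability result for this setting. It states that the posteriors of two bounded datasets $\mathbf y,\mathbf z$ of size $n$ satisfy

$$D_{KL}(\rho_{\mathbf y}\|\rho_{\mathbf z})\vee D_{KL}(\rho_{\mathbf z}\|\rho_{\mathbf y})\le a'W(1+e^{b'nW})^2\sum_{i=1}^n\|y_i-z_i\|^2\tag{1}$$

for some constants $a',b'$. This is informative only for perturbations that are exponentially small in $n$.

Some growth in $n$ is unavoidable. A misspecified model can fit the data equally well at distant parameter values, and a slight perturbation then moves mass from one to another. Several questions follow. What is the correct growth in the worst case? How much smaller is it at the data one is likely to observe, if the perturbation is chosen after seeing them? Does the answer depend on the loss?

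### 1.1 Contributions

1. We replace the constant in (1) by one of order $nW^2(1+nW)^2$, and show that this order is optimal (Theorems 1 and 4).
2. For the squared loss and other smooth losses, we prove that with probability $1-\eta$ the constant is $O(W\sqrt n/\eta)$, for all perturbations at once (Theorem 2). The dependence on $n$, $W$ and $\eta$ is optimal (Theorems 4 and 5).
3. For coordinatewise convex Lipschitz losses, we obtain $O((nW^2\log n)^{2/3}/\eta)$, uniformly over all priors and forward maps (Theorem 3). For the $\ell^1$ loss this is optimal up to one logarithmic factor (Theorem 5).

The first result is elementary. The other two are the substance of the paper, and they cover both losses used in the experiments of Baek et al. (2022).

### 1.2 Prior work

Latz (2023) proves continuity of Bayes posteriors under very weak conditions. Sprungk (2020) and Cvetković and Lie (2025) give local Lipschitz estimates for general perturbations of the misfit. Their constants contain the reciprocal of the normalizing constant, and so deteriorate as the posterior concentrates.

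Dimitrakakis et al. (2017) give divergence bounds that are linear in the perturbation, for losses with bounded or exponentially tailed Lipschitz constants. In the bounded case, a standard argument from differential privacy gives (1) with a constant of order $nW^2$; see Bun and Steinke (2016). Other estimates involve the log-Sobolev or Poincaré constant of the posterior (Raginsky et al., 2017; Dolera and Mainini, 2020), which can be exponentially large when there are several modes. We know of no earlier bound of order $o(n)$ for general forward maps under misspecification.

Our main tool adapts the Alexandrov–Bakelman–Pucci method of touching a function by paraboloids and applying the area formula (Cabré, 1997; Savin, 2007). Wang and Zhang (2011) give a weighted version under a curvature bound. We apply the method to the free energy as a function of all the data, in a form that needs no curvature bound.

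Using integration by parts to control a divergence by the supremum of a random process is an idea found in Eldan (2018). Ota (2026) studies a related problem for near-maximizers of Gaussian processes. The instability of posteriors with tied risk minimizers was observed by Berk (1966).

### 1.3 Outline of the Paper

Section 2 defines the stability constant and lists the assumptions. Section 3 states the upper bounds. Section 4 gives examples that attain them, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2 Gibbs Posteriors and Their Stability

### 2.1 Notations

A dataset is $\mathbf y=(y_1,\dots,y_n)\in\mathbb R^{nd}$, and $y_{ij}$ is the $j$th coordinate of $y_i\in\mathbb R^d$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. We set $\ell_n=\log(en)$. For probability measures $\mu,\nu$, let

$$J(\mu,\nu)=D_{KL}(\mu\|\nu)+D_{KL}(\nu\|\mu),\qquad d_H^2(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu}.$$

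Jensen's inequality gives $d_H^2\le1-e^{-J/4}$. A bound on $J$ therefore controls both divergences and gives a Hellinger bound below one.

### 2.2 Inverse Problems with Model Uncertainty

Let $\Theta$ be a measurable space, possibly infinite-dimensional, with prior $\rho_0$. Let $L:\Theta\times\mathbb R^d\to[0,\infty)$ be a measurable loss that is continuous in its second argument. Typically $L(\theta,y)=l(\mathcal F(\theta),y)$ for a measurable forward map $\mathcal F:\Theta\to\mathbb R^d$. For $W>0$, the Gibbs posterior is

$$\rho_{\mathbf y}(d\theta)\propto\exp\Big\{-W\sum_{i=1}^nL(\theta,y_i)\Big\}\rho_0(d\theta).$$

**Definition 1.** The *stability constant* at $\mathbf y$ is

$$\Lambda_n(\mathbf y)=\sup_{\mathbf z\in\mathbb R^{nd},\ \mathbf z\ne\mathbf y}\frac{J(\rho_{\mathbf y},\rho_{\mathbf z})}{\sum_{i=1}^n\|y_i-z_i\|^2}.$$

The supremum includes perturbations of every size and direction. The function $\Lambda_n$ is lower semicontinuous, hence measurable.

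The worst-case result uses the following assumption, for a given radius $r>0$.

**Assumption 1.** We have $|L(\theta,y)-L(\theta,z)|\le C_2(\theta)\|y-z\|$ whenever $\|y\|,\|z\|<r$. Moreover,

$$a:=\log\int e^{C_2}\,d\rho_0<\infty,\qquad b:=\sup_{\|y\|<r}\int L(\theta,y)\,\rho_0(d\theta)<\infty.$$

This follows from parts (i), (ii) and (iv) of Assumption 1 in Baek et al. (2022), where we read (iv) as exponential integrability of the Lipschitz constant. Remark 2 treats the other possible reading.

The main results use the next assumption instead.

**Assumption 2.** The observations are i.i.d. from a distribution $\mathbb P$ with density $p\in W^{1,1}(\mathbb R^d)$ and Fisher information $I:=\int_{\{p>0\}}\|\nabla p\|^2/p<\infty$.

**Remark 1.** Assumption 2 does not relate $\mathbb P$ to the loss, the prior or the forward map. It holds for nondegenerate log-normal and Student distributions. It also holds for any random vector plus independent nondegenerate Gaussian noise.

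## 3 Theoretical Analysis

We first bound the divergence for arbitrary bounded data, and then turn to sampled data.

### 3.1 Continuity in Data

**Theorem 1.** *Let Assumption 1 hold, and let $\|y_i\|,\|z_i\|<r$ for all $i$. Put $D=\sum_i\|y_i-z_i\|$ and $M=2+a+bnW$. Then*

$$J(\rho_{\mathbf y},\rho_{\mathbf z})\le\min\{(MWD)^2,\ 2MWD\}.$$

*In particular,*

$$J(\rho_{\mathbf y},\rho_{\mathbf z})\le nW^2(2+a+bnW)^2\sum_{i=1}^n\|y_i-z_i\|^2 .$$

**Remark 2.** The estimates in the proof of Baek et al. (2022) are linear in $D$, whereas (1) is quadratic. Theorem 1 implies both forms. If $C_2$ is merely integrable, our proof still gives $J\le2We^{bnW}D\int C_2\,d\rho_0$.

### 3.2 Sampled Data and Smooth Losses

**Theorem 2.** *Let Assumption 2 hold, together with one of the following.*

*(i) $L(\theta,y)=\|y-\mathcal F(\theta)\|^2$, and both $f^2:=\int\|\mathcal F\|^2d\rho_0$ and $m^2:=\mathbb E\|y_1\|^2$ are finite.*

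*(ii) $L(\theta,y)=l(\mathcal F(\theta),y)$, where $\mathcal F$ takes values in a set $U\subset\mathbb R^d$ of diameter at most $R$. Each $l(u,\cdot)$ is $C^2$, and the gradient $\nabla_yl$ and Laplacian $\Delta_yl$ are $H$-Lipschitz on $U\times\mathbb R^d$.*

*Then, for all $n\ge1$, $W>0$ and $\lambda>0$,*

$$\Pr\{\Lambda_n(\mathbf y)>\lambda\}\le\frac{CW\sqrt n}{\lambda}.$$

*In case (i) one may take $C=32+16\sqrt I(2m+f)$. In case (ii), $C$ depends only on $d,I,H,R$.*

Equivalently, with probability at least $1-\eta$,

$$D_{KL}(\rho_{\mathbf y}\|\rho_{\mathbf z})+D_{KL}(\rho_{\mathbf z}\|\rho_{\mathbf y})\le\frac{CW\sqrt n}{\eta}\sum_{i=1}^n\|y_i-z_i\|^2\qquad\text{for every }\mathbf z\in\mathbb R^{nd}.$$

**Remark 3.** Case (ii) includes every nonnegative function of $y-\mathcal F(\theta)$ with bounded second and third derivatives. An example is the nonconvex loss $\log(1+\|y-\mathcal F(\theta)\|^2)$. In neither case does the dimension of $\Theta$ enter.

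### 3.3 Sampled Data and Nonsmooth Losses

The next result covers the $\ell^1$, Huber and quantile losses. It places no condition on the prior or the forward map.

**Theorem 3.** *Let Assumption 2 hold. Suppose that $L(\theta,y)=\sum_{j=1}^dg_{\theta,j}(y^{(j)})$, where $y^{(j)}$ is the $j$th coordinate of $y$ and each $g_{\theta,j}$ is convex and 1-Lipschitz. Then, for all $n\ge1$, $0<W\le1$ and $\lambda>0$,*

$$\Pr\{\Lambda_n(\mathbf y)>\lambda\}\le\frac{C\,(nW^2\ell_n)^{2/3}}{\lambda},$$

*where $C$ depends only on $d$ and $I$.*

**Remark 4.** Baek et al. (2022) calibrate $W$ over a finite grid in $(0,1]$. By a union bound, Theorems 2 and 3 hold simultaneously over such a grid, at the cost of a factor equal to its size. They therefore apply to the calibrated value, provided it is used for both datasets.

## 4 Illustrations

### 4.1 Toy Examples

The first example shows that the factor $M^2$ in Theorem 1 is needed. The second shows that the tail bound in Theorem 2 is sharp.

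**Theorem 4.** *(i) Let $\Theta=\mathbb R$, $\rho_0(d\theta)=e^{-2|\theta|}d\theta$ and $L(\theta,y)=\min\{1,|\theta y-1|\}$. Assumption 1 holds for every $r$, with $a=\log2$ and $b\le1$. If $nW\ge4$, $y_i=4/(nW)$ and $z_i=y_i+\delta$, then*

$$\lim_{\delta\to0}\frac{J(\rho_{\mathbf y},\rho_{\mathbf z})}{\|\mathbf y-\mathbf z\|^2}\ge\frac{n^3W^4}{280}.$$

*(ii) Let $\rho_0$ be uniform on $\{-1,1\}$ and $L(\theta,y)=(y-\theta)^2$. Then $\Lambda_n(\mathbf 0)\ge4nW^2$. If $\mathbb P=N(0,1)$, then*

$$\Pr\{\Lambda_n>\lambda\}\ge\frac{W\sqrt n}{3\lambda}\qquad\text{for }W\sqrt n\le\lambda\le nW^2.$$

Taking $\mathbb P$ to be the point mass at zero in (ii) shows that Theorem 2 requires some condition on $\mathbb P$.

### 4.2 Phase Estimation without a Signal

Suppose we fit the phase of a unit-amplitude signal to data that contain only noise. Let $\rho_0$ be uniform on $[0,2\pi)$ and $\mathcal F(\theta)=(\cos\theta,\sin\theta)$. Let $\mathbb P$ have two i.i.d. coordinates. We take their density to be even, compactly supported, of finite Fisher information, and equal to a constant $c_0>0$ on $[-1,1]$. None of these objects depends on $n$.

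**Theorem 5.** *There are constants $c>0$ and $n_0$ such that the following hold.*

*(i) For the squared loss, if $nW^2\ge1$ and $0<\eta<1$, then*
$$\Pr\{\Lambda_n\ge c\sqrt\eta\,W\sqrt n\}\ge1-\eta.$$

*(ii) For the loss $\|y-\mathcal F(\theta)\|_{\ell^1}$, if $n\ge n_0$ and $n^{-1/2}\le W\le1$, then*
$$\Pr\{\Lambda_n\ge c\,(nW^2)^{2/3}\ell_n^{-1/3}\}\ge1-2/n.$$

For fixed $W\le1$, the stability constant in this problem is therefore of order $\sqrt n$ in probability under the squared loss. Under the $\ell^1$ loss it is $n^{2/3+o(1)}$.

## 5 Discussion

We have determined the exponent of $n$ in the stability constant in three settings. It is $3$ in the worst case, $1/2$ for sampled data with a smooth loss, and $2/3$ for sampled data with a coordinatewise convex Lipschitz loss.

The last two bear on the choice of loss. The $\ell^1$ loss limits the influence of a few gross outliers. Section 4.2 shows that it can nevertheless be more sensitive than the squared loss to small, coordinated errors.

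A factor $\ell_n$ separates Theorem 3 from Theorem 5(ii), and we do not know the correct power of the logarithm. We also do not know the weakest condition on $\mathbb P$ under which these rates hold. Finally, the bounds are uniform over models, and a particular identifiable problem may be more stable.

## Appendix A. Proofs

The positive constants $c,C$ may change from line to line. They depend only on the quantities allowed in the theorem being proved. Derivatives of a loss are always taken in the data argument.

For a probability measure $\mu$ and a function $V$, put $\mu_t\propto e^{-tV}\mu$ and $K(t)=\log\mathbb E_\mu e^{-t(V-\mathbb E_\mu V)}$. Differentiating under the integral, which is justified in each use below, gives

$$J(\mu,\mu_1)=\mathbb E_\mu V-\mathbb E_{\mu_1}V=K'(1)=\int_0^1\operatorname{Var}_{\mu_t}(V)\,dt.\tag{A.1}$$

### Proof of Theorem 1

Take $\mu=\rho_{\mathbf y}$ and $V=W\sum_i\{L(\theta,z_i)-L(\theta,y_i)\}$. Then $\mu_1=\rho_{\mathbf z}$ and $|V|\le WDC_2$.

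For $t\in[0,1]$, we have $\mu_t\propto e^{-U_t}\rho_0$ with $U_t\ge0$ and $\int U_t\,d\rho_0\le bnW$. Jensen's inequality bounds the normalizing constant below by $e^{-bnW}$, so

$$d\mu_t/d\rho_0\le e^{bnW}.$$

Markov's inequality applied to $e^{C_2}$ now gives $\mu_t(C_2>a+bnW+u)\le e^{-u}$ for $u\ge0$. Hence $\|C_2\|_{L^2(\mu_t)}\le a+bnW+\sqrt2\le M$, and $\|V\|_{L^2(\mu_t)}\le MWD$.

The two bounds follow from the last and the first expression for $J$ in (A.1). The final claim uses $D^2\le n\|\mathbf y-\mathbf z\|^2$. The bound in Remark 2 follows from the density bound and the first expression. ∎

### Three Lemmas

Call $X$ *sub-Gaussian with variance proxy $\alpha^2$* if $\log\mathbb Ee^{t(X-\mathbb EX)}\le\alpha^2t^2/2$ for all $t\in\mathbb R$.

**Lemma 1.** *Let $X$ be sub-Gaussian under $\mu$ with variance proxy $\alpha^2$. If $|V-X|\le\beta+\gamma$ for constants $\beta,\gamma\ge0$, then $J(\mu,\mu_1)\le4(\alpha^2+\beta^2+\gamma)$.*

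*Proof.* By truncation, write $V=X+X_1+X_2$ with $|X_1|\le\beta$ and $|X_2|\le\gamma$. By Hoeffding's lemma, $X_1$ has variance proxy $\beta^2$. The Cauchy–Schwarz inequality then gives $K(2)\le4\alpha^2+4\beta^2+4\gamma$. Since $K$ is convex and nonnegative, $K'(1)\le K(2)-K(1)\le K(2)$. ∎

For $\varphi\in C^2(\mathbb R^N)$ and $\tau>0$, define the closed *contact set*

$$A_\tau=\Big\{y:\ \varphi(y+h)\ge\varphi(y)+\nabla\varphi(y)\cdot h-\frac{\|h\|^2}{2\tau}\ \text{ for all }h\in\mathbb R^N\Big\}.$$

The next lemma is the main step. The dimension $N$ does not appear in its conclusion.

**Lemma 2.** *Suppose that $\varphi+\|\cdot-x\|^2/(2\tau)$ attains its minimum for every $x$. Let $q$ be a positive $C^1$ probability density on $\mathbb R^N$. Let $B\ge0$ be a measurable function such that*

$$\Delta\varphi(y)+\nabla\log q(x)\cdot\nabla\varphi(y)\le B(x)\quad\text{whenever }x=y+t\nabla\varphi(y),\ 0<t<\tau.\tag{A.2}$$

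*Then $\int_{A_\tau^c}q\le\tau\int Bq$.*

*Proof.* Write $A=A_\tau$ and $T_t(y)=y+t\nabla\varphi(y)$. We record three facts.

First, $T_\tau(A)=\mathbb R^N$. Given $x$, a minimizer $y$ of $\varphi+\|\cdot-x\|^2/(2\tau)$ satisfies $x=T_\tau(y)$. Expanding the square in the inequality that expresses minimality shows that $y\in A$.

Second, $T_t$ is injective on $A$ for $0\le t<\tau$. Indeed, adding the defining inequalities at $y,y'\in A$ gives

$$(T_t(y)-T_t(y'))\cdot(y-y')\ge(1-t/\tau)\|y-y'\|^2.$$

Third, at a point of $A$ the eigenvalues $\zeta_k$ of $\nabla^2\varphi$ are at least $-1/\tau$.

For $y\in A$, set $m_t(y)=q(T_t(y))\prod_k(1+t\zeta_k)$, which is nonnegative for $0\le t\le\tau$. For $0<t<\tau$ we have $\zeta_k/(1+t\zeta_k)\le\zeta_k$. Therefore (A.2) gives

$$\partial_tm_t=m_t\Big\{\nabla\log q(T_t)\cdot\nabla\varphi+\sum_k\frac{\zeta_k}{1+t\zeta_k}\Big\}\le m_t\,B(T_t).$$

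The area formula states that, for a $C^1$ map $T$ and measurable $g\ge0$,

$$\int_Ag(T(y))\,|\det DT(y)|\,dy=\int g(x)\,\#\{y\in A:T(y)=x\}\,dx.$$

The first fact thus gives $\int_Am_\tau\ge1$. The second gives $\int_Am_tB(T_t)\le\int Bq$ for $t<\tau$. Since $m_0=q$,

$$1\le\int_Am_\tau\le\int_Aq+\int_0^\tau\!\!\int_Am_tB(T_t)\,dy\,dt\le\int_Aq+\tau\int Bq.\qquad∎$$

We apply Lemma 2 with $N=nd$ to a free energy

$$\varphi(\mathbf y)=-\frac1W\log\int\exp\Big\{-W\sum_iL^\circ(\theta,y_i)\Big\}\rho_0^\circ(d\theta).$$

Here $L^\circ$ is an auxiliary loss, $C^2$ in the data, and $\rho_0^\circ$ is an auxiliary prior. Write $\rho^\circ_{\mathbf y}$ for the corresponding posterior and $v(\theta)=(\nabla L^\circ(\theta,y_i))_{i\le n}$.

In each application, either the first two derivatives of $L^\circ$ are bounded or the integrand has Gaussian decay in $\mathcal F(\theta)$. Thus $\varphi$ is $C^2$, and

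$$\nabla\varphi=\mathbb E_{\rho^\circ_{\mathbf y}}v,\qquad\Delta\varphi=\mathbb E_{\rho^\circ_{\mathbf y}}\sum_i\Delta L^\circ(\theta,y_i)-W\operatorname{tr}\operatorname{Cov}_{\rho^\circ_{\mathbf y}}(v).\tag{A.3}$$

**Lemma 3.** *Suppose that $\|\nabla^2L^\circ\|\le H_0$ and $\mathbf y\in A_\tau$. For every $\mathbf h$, the variable $X_{\mathbf h}=W\mathbf h\cdot v$ is sub-Gaussian under $\rho^\circ_{\mathbf y}$ with variance proxy $W(H_0+1/\tau)\|\mathbf h\|^2$. Moreover,*

$$J(\rho^\circ_{\mathbf y},\rho^\circ_{\mathbf y+\mathbf h})\le W(6H_0+4/\tau)\|\mathbf h\|^2.$$

*Proof.* Let $V=W\sum_i\{L^\circ(\theta,y_i+h_i)-L^\circ(\theta,y_i)\}$. Taylor's theorem gives $|V-X_{\mathbf h}|\le\gamma:=WH_0\|\mathbf h\|^2/2$. Taking expectations under $\rho^\circ_{\mathbf y}$ and using $\mathbf y\in A_\tau$,

$$\log\mathbb Ee^{-X_{\mathbf h}}\le\gamma-W\{\varphi(\mathbf y+\mathbf h)-\varphi(\mathbf y)\}\le-\mathbb EX_{\mathbf h}+\tfrac12W(H_0+1/\tau)\|\mathbf h\|^2.$$

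Replacing $\mathbf h$ by $-t\mathbf h$ proves the first claim. Lemma 1 with $\beta=0$ proves the second. ∎

**Reduction to smooth densities.** The convolution of $\mathbb P$ with $N(0,\sigma^2\mathrm{Id})$ has a positive smooth density. Its Fisher information is at most $I$, by the Cauchy–Schwarz inequality. As $\sigma\to0$ it converges to $\mathbb P$ in total variation, and its second moment converges too. The set $\{\Lambda_n>\lambda\}$ does not depend on $\mathbb P$. In proving Theorems 2 and 3 we may therefore assume that $p$ is positive and smooth.

Put $s=\nabla\log p$ and $q=p^{\otimes n}$. Below, $\mathbf x$ has density $q$. We have $\mathbb Es(x_1)=0$ and $\mathbb E\|s(x_1)\|^2\le I$. Integration by parts gives

$$\mathbb E\{\Delta g(x_1)+s(x_1)\cdot\nabla g(x_1)\}=0\tag{A.4}$$

for every $C^2$ function $g$ with bounded gradient and Laplacian. By (A.3), the left side of (A.2) is at most

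$$\mathbb E_{\rho^\circ_{\mathbf y}}\sum_i\{\Delta L^\circ(\theta,y_i)+s(x_i)\cdot\nabla L^\circ(\theta,y_i)\}.\tag{A.5}$$

### Proof of Theorem 2

In both cases $\rho_0^\circ=\rho_0$, and $L-L^\circ$ will not depend on $\theta$. Hence $\rho^\circ_{\mathbf y}=\rho_{\mathbf y}$.

*Case (i).* Take $L^\circ=\|\mathcal F(\theta)\|^2-2\mathcal F(\theta)\cdot y$, so that $H_0=0$. The claim is trivial for $\lambda<32W$. Otherwise set $\tau=4W/\lambda\le1/8$. Since $\varphi(\mathbf y)\ge-\|\mathbf y\|^2$, the minima required in Lemma 2 exist. Lemma 3 gives $\Lambda_n\le\lambda$ on $A_\tau$.

Let $\bar y$ be the sample mean and $\bar u=\mathbb E_{\rho_{\mathbf y}}\mathcal F$. The density $d\rho_{\mathbf y}/d\rho_0$ is a decreasing function of $\|\mathcal F-\bar y\|$. Consequently,

$$\|\bar u-\bar y\|\le\mathbb E_{\rho_{\mathbf y}}\|\mathcal F-\bar y\|\le\mathbb E_{\rho_0}\|\mathcal F-\bar y\|\le f+\|\bar y\|.$$

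If $\mathbf x=\mathbf y+t\nabla\varphi(\mathbf y)$ with $0<t<\tau$, then $\bar x=\bar y-2t\bar u$. Thus $\|\bar u\|\le f+2\|\bar x\|+\|\bar u\|/2$, that is, $\|\bar u\|\le2f+4\|\bar x\|$.

Expression (A.5) equals $-2\bar u\cdot\sum_is(x_i)$. So (A.2) holds with

$$B(\mathbf x)=4(f+2\|\bar x\|)\Big\|\sum_is(x_i)\Big\|.$$

By the Cauchy–Schwarz inequality, $\mathbb EB\le4(f+2m)\sqrt{nI}$. Lemma 2 now gives $\Pr(\Lambda_n>\lambda)\le16W(f+2m)\sqrt{nI}/\lambda$.

*Case (ii).* Fix $u_0\in U$. Put $l^\circ(u,y)=l(u,y)-l(u_0,y)$ and $L^\circ(\theta,y)=l^\circ(\mathcal F(\theta),y)$. Then $\nabla L^\circ$ and $\Delta L^\circ$ are bounded by $HR$ and are $2H$-Lipschitz in $y$. In particular, we may take $H_0=2H$. Also $\varphi$ is Lipschitz, so the required minima exist.

Define

$$k_u(x)=\Delta l^\circ(u,x)+s(x)\cdot\nabla l^\circ(u,x).$$

Then $k_{u_0}=0$, each $k_u$ has mean zero by (A.4), and

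$$|k_u(x)-k_{u'}(x)|\le H(1+\|s(x)\|)\|u-u'\|.$$

In (A.2) we have $\|x_i-y_i\|\le\tau HR$. By (A.5), we may therefore take

$$B(\mathbf x)=\sup_{u\in U}\sum_ik_u(x_i)+2\tau H^2R\sum_i(1+\|s(x_i)\|).$$

We bound the first term by symmetrization with independent random signs $\sigma_i$. Given $\mathbf x$, the increment of $\sum_i\sigma_ik_u(x_i)$ between $u$ and $u'$ has variance proxy $\Gamma^2\|u-u'\|^2$, where $\Gamma^2=H^2\sum_i(1+\|s(x_i)\|)^2$. For such a process on a subset of $\mathbb R^d$ of diameter at most $R$, Dudley's inequality bounds the expected supremum by $C\Gamma R\sqrt d$ (Vershynin, 2018, Theorem 8.1.3). It follows that

$$\mathbb EB\le C(\sqrt n+\tau n).$$

For $0<\eta\le1$, take $\tau=\eta/\sqrt n$. Lemma 2 gives $\Pr(A_\tau^c)\le C\eta$. On $A_\tau$, Lemma 3 gives $\Lambda_n\le(12H+4)W\sqrt n/\eta$. This proves the claim for $\lambda\ge(12H+4)W\sqrt n$. For smaller $\lambda$ it is trivial. ∎

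### Proof of Theorem 3

Put $\kappa=nW^2\ell_n$. Lemma 1 with $X=0$, $\gamma=0$ and $\beta=W\sqrt{nd}\,\|\mathbf y-\mathbf z\|$ gives the deterministic bound

$$\Lambda_n\le4dnW^2.\tag{A.6}$$

This proves the theorem when $\kappa<1$. Assume from now on that $\kappa\ge1$. Fix $0<\eta\le1$, and set

$$\varepsilon=\kappa^{-1/3},\qquad\tau=\eta\sqrt{\varepsilon/(n\ell_n)}.$$

Since $W\le1$ and $\ell_n^2\le4n/e$, we have $\tau\le\varepsilon\le1$ and $n\varepsilon\ge\ell_n/2$.

**Step 1: local counts.** The $j$th marginal $\mathbb P_j$ has density at most $\int\|\nabla p\|\le\sqrt I$. Define

$$\omega(\mathbf x)=\max_j\sup_E\big|\#\{i:x_{ij}\in E\}-n\mathbb P_j(E)\big|,$$

where $E$ ranges over intervals of length at most $4\varepsilon$. We claim that

$$\Pr\{\omega>C\sqrt{n\varepsilon\ell_n}\}\le1/n,\qquad\mathbb E\omega\le C\sqrt{n\varepsilon\ell_n}.\tag{A.7}$$

Cut the line into $n$ intervals of $\mathbb P_j$-mass $1/n$. Each $E$ lies between two unions of consecutive cells whose masses differ by at most $2/n$. There are at most $n^2$ nonempty unions, and those that occur have expected count at most $Cn\varepsilon$. Bernstein's inequality and a union bound give

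$$\Pr\{\omega>C(\sqrt{n\varepsilon u}+u)\}\le2dn^2e^{-u}\qquad(u\ge1).$$

Taking $u=3\ell_n+\log(2d)$ and using $\omega\le n$ proves (A.7).

If $g$ is Lipschitz and supported in $[-\varepsilon,\varepsilon]$, integration by parts gives, for all $j$ and $w$,

$$\Big|\sum_ig(x_{ij}-w)-n\mathbb Eg(x_{1j}-w)\Big|\le\omega(\mathbf x)\int|g'|.\tag{A.8}$$

**Step 2: smoothing the loss.** Let $k(x)=\varepsilon^{-1}(1-|x|/\varepsilon)_+$, and put $\psi=|\cdot|*k$ and $\chi=|\cdot|-\psi$. These functions have the following properties.

- $|\psi'|\le1$.
- $\psi''=2k$ is bounded by $2/\varepsilon$, is $(2/\varepsilon^2)$-Lipschitz, and has total variation $4/\varepsilon$.
- $\chi$ is 1-Lipschitz, is bounded by $\varepsilon$, and is supported in $[-\varepsilon,\varepsilon]$.

The right derivative of $g=g_{\theta,j}$ is nondecreasing with values in $[-1,1]$. Hence

$$g'(x)=\int\operatorname{sgn}(x-w)\,\nu(dw)$$

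for a probability measure $\nu=\nu_{\theta,j}$ on $[-\infty,\infty]$, with the convention $\operatorname{sgn}0=1$. For $g^\circ=g*k$ it follows that

$$(g^\circ)'=\int\psi'(\cdot-w)\,d\nu,\qquad(g^\circ)''=\int\psi''(\cdot-w)\,d\nu,\qquad g-g^\circ=\int\chi(\cdot-w)\,d\nu.\tag{A.9}$$

The integrands are extended to $w=\pm\infty$ by continuity. Define

$$L^\circ(\theta,y)=\sum_jg^\circ_{\theta,j}(y^{(j)}),\qquad\rho_0^\circ(d\theta)\propto\exp\{-nW\,\mathbb E(L-L^\circ)(\theta,x_1)\}\,\rho_0(d\theta).$$

Then $\varphi$ is Lipschitz, and we may take $H_0=2/\varepsilon$.

**Step 3: the contact set is large.** In (A.2) we have $|x_{ij}-y_{ij}|\le\tau\le\varepsilon$. By (A.9), expression (A.5) is at most

$$\sum_j\sup_w\sum_i\{\psi''(y_{ij}-w)+s_j(x_i)\psi'(y_{ij}-w)\}.\tag{A.10}$$

Replace each $y_{ij}$ by $x_{ij}$. The $\psi''$ term changes only when $|x_{ij}-w|\le2\varepsilon$. The total change is therefore at most

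$$B_1(\mathbf x)=\frac{2d\tau}{\varepsilon^2}\{4\sqrt I\,n\varepsilon+\omega(\mathbf x)\}+\frac{2\tau}{\varepsilon}\sum_{i,j}|s_j(x_i)|.$$

After the replacement, each summand has mean zero by (A.4), so we may center its two terms separately. By (A.8), the centered $\psi''$ sum is at most $4\omega/\varepsilon$. Since $\psi'=\operatorname{sgn}*k$, the other centered sum is at most

$$Q_j(\mathbf x)=\sup_w\Big|\sum_is_j(x_i)\operatorname{sgn}(x_{ij}-w)-n\mathbb E\{s_j(x_1)\operatorname{sgn}(x_{1j}-w)\}\Big|.$$

To bound $\mathbb EQ_j$, symmetrize and then order the observations by $x_{ij}$. The symmetrized supremum is at most three times the largest absolute partial sum of $\sigma_is_j(x_i)$. Doob's $L^2$ inequality gives $\mathbb EQ_j\le12\sqrt{nI}$.

Thus (A.2) holds with $B=B_1+4d\omega/\varepsilon+\sum_jQ_j$. By Lemma 2 and (A.7),

$$\Pr(A_\tau^c)\le C\tau\big(\tau n/\varepsilon+\sqrt{n\ell_n/\varepsilon}\big)\le C\eta.$$

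**Step 4: return to the original loss.** Suppose that $\mathbf y\in A_\tau$ and $\omega(\mathbf y)\le C\sqrt{n\varepsilon\ell_n}$. This event has probability at least $1-C\eta-1/n$.

By the choice of $\rho_0^\circ$, we have $\rho_{\mathbf y}\propto e^{-G}\rho^\circ_{\mathbf y}$, where

$$G(\theta)=W\sum_i\{(L-L^\circ)(\theta,y_i)-\mathbb E(L-L^\circ)(\theta,x_1)\}.$$

By (A.8) and (A.9),

$$|G|\le2dW\varepsilon\,\omega(\mathbf y)\le C\sqrt\kappa\,\varepsilon^{3/2}=C.$$

Hence $d\rho_{\mathbf y}/d\rho^\circ_{\mathbf y}\le C$.

Fix $\mathbf h\ne0$. Lemma 3 and Chernoff's bound give

$$\rho_{\mathbf y}\{|X_{\mathbf h}-\mathbb E_{\rho^\circ_{\mathbf y}}X_{\mathbf h}|>u\}\le C\exp\{-\tau u^2/(6W\|\mathbf h\|^2)\}\qquad(u\ge0).$$

A Gaussian tail bound about any center implies sub-Gaussianity, with variance proxy larger by a constant factor (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8). So $X_{\mathbf h}$ has variance proxy $CW\|\mathbf h\|^2/\tau$ under $\rho_{\mathbf y}$.

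Let $V=W\sum_i\{L(\theta,y_i+h_i)-L(\theta,y_i)\}$. The contribution of $L^\circ$ to $V$ differs from $X_{\mathbf h}$ by at most $W\|\mathbf h\|^2/\varepsilon$. The remaining contribution is

$$W\sum_j\int\sum_i\{\chi(y_{ij}+h_{ij}-w)-\chi(y_{ij}-w)\}\,\nu_{\theta,j}(dw).$$

For fixed $j$ and $w$, at most $Cn\varepsilon$ indices $i$ satisfy $|y_{ij}-w|\le2\varepsilon$. Each contributes at most $|h_{ij}|$ in absolute value. Any other index contributes zero unless $|h_{ij}|>\varepsilon$, and then it contributes at most $\varepsilon\le h_{ij}^2/\varepsilon$. By the Cauchy–Schwarz inequality,

$$|V-X_{\mathbf h}|\le CW\sqrt{n\varepsilon}\,\|\mathbf h\|+2W\|\mathbf h\|^2/\varepsilon.$$

Apply Lemma 1 with these two terms as $\beta$ and $\gamma$. Since $\mathbf h$ was arbitrary and $\tau\le\varepsilon$,

$$\Lambda_n(\mathbf y)\le C(W/\tau+W^2n\varepsilon)=C\kappa^{2/3}(1/\eta+1/\ell_n)\le C\kappa^{2/3}/\eta.$$

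We have shown that $\Pr(\Lambda_n>C\kappa^{2/3}/\eta)\le C\eta$ for $1/n\le\eta\le1$. For $\eta<1/n$, the same holds by (A.6), because $nW^2\le\kappa^{2/3}/\eta$. For $\eta>1$ it is trivial. ∎

### Proof of Theorems 4 and 5

In Theorems 4(i) and 5, the loss is differentiable at each $y_i$ for $\rho_0$-almost every $\theta$. Its small increments are bounded, and its difference quotients are dominated in $L^2(\rho_0)$. So (A.1) and dominated convergence give, for any direction $\mathbf h$,

$$\|\mathbf h\|^2\Lambda_n(\mathbf y)\ge\lim_{\delta\to0}\frac{J(\rho_{\mathbf y},\rho_{\mathbf y+\delta\mathbf h})}{\delta^2}=W^2\operatorname{Var}_{\rho_{\mathbf y}}\Big(\sum_ih_i\cdot\nabla L(\theta,y_i)\Big).\tag{A.11}$$

We also use an elementary variance bound. If the values of a random variable on two events of probabilities $p_1,p_2$ are separated by a gap $g$, then its variance is at least $p_1p_2g^2$.

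**Theorem 4(i).** Assumption 1 holds with $C_2(\theta)=|\theta|$. Put $N=nW$ and $\theta=N/4+u$. For $|u|<N/4$, the unnormalized posterior density is $e^{-N/2}e^{-4|u|-2u}$. The right and left halves of this interval have masses

$$e^{-N/2}(1-e^{-3N/2})/6\qquad\text{and}\qquad e^{-N/2}(1-e^{-N/2})/2.$$

The rest of the line has mass at most $e^{-N}$. Since $N\ge4$, the total is at most $e^{-N/2}$. The two halves thus have posterior probabilities at least $1/7$ and $2/5$.

On the right half $\partial_yL=\theta\ge N/4$, and on the left half $\partial_yL=-\theta\le0$. Hence $\operatorname{Var}(\partial_yL)\ge N^2/280$. Apply (A.11) with all $h_i=1$.

**Theorem 4(ii).** Let $S=\sum_iy_i$. Obtain $\mathbf z$ by shifting all observations equally so that their sum becomes $S'\ne S$. The posterior mean at $\mathbf y$ is $\tanh(2WS)$, so (A.1) gives

$$\frac{J(\rho_{\mathbf y},\rho_{\mathbf z})}{\|\mathbf y-\mathbf z\|^2}=2nW\,\frac{\tanh(2WS)-\tanh(2WS')}{S-S'}.$$

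Taking $S=0$ and $S'\to0$ proves the first claim.

For the second, let $t=nW/(2\lambda)$, so that $2Wt\ge1$. If $|S|\le t$, the choice $S'=-t\operatorname{sgn}S$ gives $\Lambda_n\ge2\lambda\tanh1>\lambda$. Now $S\sim N(0,n)$ and $t/\sqrt n\le1/2$. The standard normal density exceeds $1/3$ on $[-1/2,1/2]$. Hence $\Pr(|S|\le t)\ge2t/(3\sqrt n)=W\sqrt n/(3\lambda)$.

**A density bound.** Let $\Phi$ be continuous and $2\pi$-periodic, and let $0<\varepsilon\le1$. Suppose that

$$\Phi(\theta+t)+\Phi(\theta-t)-2\Phi(\theta)\le C_0\qquad\text{for all }\theta\text{ and }|t|\le\varepsilon.\tag{A.12}$$

At a minimizer $\theta_*$, this gives $\Phi(\theta_*+t)\le\Phi(\theta_*)+C_0$ for $|t|\le\varepsilon$. The probability density proportional to $e^{-\Phi}$ on $[0,2\pi)$ is therefore at most $e^{C_0}/(2\varepsilon)$.

**Theorem 5(i).** Let $S=\sum_iy_i$. The posterior density is proportional to $\exp\{2W\|S\|\cos(\theta-\theta_0)\}$ for some $\theta_0$. Condition (A.12) holds with $C_0=1$ and $\varepsilon=(1+2W\|S\|)^{-1/2}$.

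By the density bound, $|\sin(\theta-\theta_0)|\ge c\varepsilon$ with posterior probability at least $1/2$. By symmetry, $\sin(\theta-\theta_0)$ has posterior mean zero. Take every $h_i=(-\sin\theta_0,\cos\theta_0)$ in (A.11). This gives

$$\Lambda_n\ge4nW^2\operatorname{Var}\{\sin(\theta-\theta_0)\}\ge\frac{cnW^2}{1+2W\|S\|}.$$

Chebyshev's inequality gives $\|S\|\le C\sqrt{n/\eta}$ with probability at least $1-\eta$. The claim follows because $W\sqrt n\ge1$.

**Theorem 5(ii).** Let $\varepsilon=(nW^2\ell_n)^{-1/3}\le1$, and define $\omega$ as in the proof of Theorem 3. Put

$$G_j(u)=\sum_i|y_{ij}-u|-n\mathbb E|y_{1j}-u|.$$

For $|u|\le1$, we have $\mathbb E|y_{1j}-u|=\mathbb E|y_{1j}|+c_0u^2$. The expected loss is thus constant on the unit circle. The posterior density is proportional to $e^{-\Phi}$, where

$$\Phi(\theta)=W\{G_1(\cos\theta)+G_2(\sin\theta)\}.$$

The right derivative of $G_j$ is

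$$G_j'(u)=2\big[\#\{i:y_{ij}\le u\}-n\mathbb P_j((-\infty,u])\big].$$

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $\Pr(\sup_u|G_j'(u)|>2t)\le2e^{-2t^2/n}$. Combining it with (A.7), we find that with probability at least $1-2/n$,

$$\max_j\sup_u|G_j'(u)|\le2\sqrt{n\ell_n}\qquad\text{and}\qquad\omega(\mathbf y)\le C\sqrt{n\varepsilon\ell_n}.$$

We work on this event. For $|t|\le\varepsilon$, let $u_0=\mathcal F_j(\theta)$ and $u_\pm=\mathcal F_j(\theta\pm t)$. Then $|u_\pm-u_0|\le\varepsilon$ and $|u_++u_--2u_0|\le\varepsilon^2$. Also $|G_j'(u)-G_j'(u_0)|\le2\omega$ whenever $|u-u_0|\le\varepsilon$. Hence

$$W\{G_j(u_+)+G_j(u_-)-2G_j(u_0)\}\le W\big(2\sqrt{n\ell_n}\,\varepsilon^2+4\omega\varepsilon\big)\le C.$$

So (A.12) holds, and the posterior density is at most $C/\varepsilon$.

Let $\alpha_j,\beta_j\in[-1,1]$ be the $1/8$ and $7/8$ posterior quantiles of $\mathcal F_j(\theta)$. The rectangle $[\alpha_1,\beta_1]\times[\alpha_2,\beta_2]$ contains $\mathcal F(\theta)$ with posterior probability at least $1/2$. By convexity, the part of the circle inside a rectangle is no longer than the perimeter of that rectangle. It follows that $\beta_j-\alpha_j\ge c\varepsilon$ for some $j$, where we may take $c\le1$.

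Choose an open interval $E\subset(\alpha_j,\beta_j)$ of length $c\varepsilon$, and let $n_E$ be the number of indices with $y_{ij}\in E$. Since $n\varepsilon/\ell_n\ge n^{2/3}\ell_n^{-4/3}\to\infty$, for $n\ge n_0$ we have

$$n_E\ge c_0cn\varepsilon-\omega\ge\tfrac12c_0cn\varepsilon.$$

Set $h_{ij}=1$ for these indices, and set all other entries of $\mathbf h$ to zero. Then $\|\mathbf h\|^2=n_E$. The sum in (A.11) equals $n_E$ on $\{\mathcal F_j\le\alpha_j\}$ and $-n_E$ on $\{\mathcal F_j\ge\beta_j\}$. Each event has posterior probability $1/8$, so the variance is at least $n_E^2/16$. We conclude that

$$\Lambda_n\ge W^2n_E/16\ge c\,W^2n\varepsilon=c\,(nW^2)^{2/3}\ell_n^{-1/3}.\qquad∎$$
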